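# Room at the Table: The Price of Diversity in Deliberation Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The members of a citizens' assembly deliberate at tables that are reshuffled from session to session. Organizers want every table to be representative, and they want each member to meet many others. We ask how much of the second goal must be given up for the first.

Consider $k$ tables of size $s$ and $m$ features. Let feature counts deviate from proportionality by the least amount with which every subset of the assembly can be seated *once*. We construct one plan that gives every participant all but a $\tilde O(m/s)+k^{-\Omega(1)}$ fraction of the most she could obtain without any quotas. This holds for every number of sessions and every nondecreasing concave valuation of repeated meetings. A polynomial-time variant works with wider quotas.

We then show that the term $m/s$ is optimal up to logarithmic factors. For random features with $m\ge k^2$, it is incurred as soon as deviations are limited to $c\sqrt s/\log k$ seats. Finally, if the quotas are only assumed to be feasible, the table size needed for near-perfect mixing grows from nearly linear to exponential in $m$.

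## 1 Introduction

Can an assembly seat its members at diverse tables and still let everyone talk to almost everyone? The two aims are in tension. If each table must have one member from each region, then two people from the same region never meet. When many overlapping features are balanced at once, it is not even clear that a second valid seating exists.

Barrett, Gal, Gölz, Hong, and Procaccia [3] formalized this task as the *table allocation problem*. A pair that meets $x$ times contributes $f(x)$, for a concave *saturation function* $f$, and every table must satisfy demographic quotas. Using an integer linear program (ILP) in each of the $T$ sessions, they approximate a given objective within $1-1/e$, and all objectives simultaneously within $\Omega(1/\log T)$.

These guarantees are relative to the best schedule that obeys the quotas, and they leave open how good that schedule is. An organizer who is deciding which features to balance needs to know this. We call the interaction lost to the quotas the *price of diversity*.

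**Our approach and results.** We compare against a bound that holds for all schedules, including those that ignore the quotas. A plan has *loss* at most $\varepsilon$ if it attains a $1-\varepsilon$ fraction of this bound for every participant, every saturation function, and every number of sessions. Its *slack* is the largest deviation of a feature count from proportionality.

We start from an idea that Barrett et al. found wanting. The practitioners' heuristic GROUPSELECT keeps tables representative by permuting *clones*, people with identical features, and it fails because clones are scarce [3, Appendix E.2]. We show that small *sets* of people with identical feature counts are plentiful. Rotating such sets yields our upper bounds. In them, $r_k=k$ for prime powers $k$, and $r_k\ge k^{1/14.8}$ for all large $k$.

- **Diversity costs at most $\tilde O(m/s)$ (Theorem 4.2).** Suppose that every subset of the assembly can be seated once with slack $h$. Then some plan has the same slack $h$ and loss $1/r_k+O(m\log^2(m+2)/s)$. With two demographic attributes, the tightest proportional quotas suffice.
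- **A polynomial-time trade-off (Theorem 4.3).** Suppose that each person has at most $d$ features. For each $r\le r_k$, loss $1/r+3/s$ can be reached efficiently with slack $O(\sqrt{dr\log(km)})$.
- **The cost is unavoidable (Theorem 5.2).** Take $m\ge k^2$ random features. With high probability, every $k$-session schedule with slack at most $\sqrt s/(320\ln k)$ keeps an $\Omega(m/(s\log^5k))$ fraction of pairs apart. In this regime, both upper bounds are therefore tight up to logarithmic factors. For other $m$, we prove the weaker bound $\tilde\Omega(\sqrt m/s)$.
- **Feasibility alone is much weaker (Theorem 6.1).** For arbitrary feasible quotas, loss $1/r_k+2^{O(m\log(m+2))}/s$ is attainable. The loss can be $1/2$ or more even when $s\ge2^{m/4}$.

The lower bound is the most delicate of these results. Counting pairs yields only $\sqrt m/s$, and a direct union bound over schedules fails. We show instead that the meeting matrices of well-mixed schedules can be compressed at every scale. This leaves too few of them to balance random features.

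**Related work.** Barrett, Verpoort, and Gal [4] give a swap heuristic for table allocation. They note that balance and mixing can conflict, and they measure the shortfall empirically. Work on concave coverage [2, 11] studies approximation ratios for a fixed objective and an explicit list of sets. We know of no earlier bound on the price of diversity for general overlapping features.

Without quotas, rotating groups by orthogonal Latin squares is a standard solution to the social golfer problem [19]. Gabrys et al. [12] use transversal designs to balance one binary label. Seating an assembly once is a multicolor discrepancy problem [8, 18], for which we use the recent Komlós algorithm of Guo, Fang, and Lu [14]. Harshaw et al. [15] and Smirnov and Vershynin [20] study how close a single balanced assignment can be to a random one, whereas we must coordinate many assignments.

Using sunflowers to find disjoint sets with equal sums is an idea of Erdős and Sárközy [10]. We combine it with the improved sunflower bounds [1, 5]. Our lower bound uses Dudley's chaining and Maurey's sampling method, which are standard tools for random quadratic forms [e.g., 16]. Our use of the Steinitz lemma follows Eisenbrand, Hunkenschröder, and Klein [9].

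## 2 Model

**Table allocation problem.** There are agents $N=[n]$ and $k$ tables, where $2\le k\le n$, and we put $s:=n/k$. Each of $m\ge1$ *features* $\varphi$ is held by a set $A_\varphi\subseteq N$. No agent has more than $d$ features, where $1\le d\le m$.

A *partition* of $Y\subseteq N$ divides $Y$ into $k$ possibly empty parts whose sizes differ by at most one. Its *slack* is the maximum of
$$\big|\,|B\cap A_\varphi|-|Y\cap A_\varphi|/k\,\big|$$
over its parts $B$ and all features $\varphi$. A *schedule* is a finite sequence of partitions of $N$, and a *plan* is an infinite one. Their slack is the largest slack of any session.

**Loss.** A *saturation function* $f:\mathbb N\to\mathbb R_{\ge0}$ is nondecreasing and concave, with $f(0)=0$. We interpolate it linearly between integers. If agents $i$ and $j$ share a table in $M_{ij}$ of the first $T$ sessions, the utility of $i$ is $u_i^f(T):=\sum_{j\ne i}f(M_{ij})$.

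An agent has at most $\lceil s\rceil-1\le(n-1)/k$ tablemates per session. By Jensen's inequality, every plan satisfies
$$u_i^f(T)\le(n-1)\,f(T/k).$$
The *loss* of a plan is the least $\varepsilon\ge0$ such that
$$u_i^f(T)\ge(1-\varepsilon)(n-1)\,f(T/k)\qquad\text{for all } i,\ f,\ T.$$
If such a plan obeys given quotas, then each of its prefixes is a simultaneous $(1-\varepsilon)$-approximation in the sense of [3].

**Hereditary slack.** Let $h$ be the least number such that every $Y\subseteq N$ has a partition with slack at most $h$. Suppose, for example, that the features are the values of two attributes, such as region and age group. Then the agents are the edges of a bipartite multigraph, and de Werra's balanced edge colorings [7] give $h<1$.

In general, we have the following consequence of known results (Appendix A). As in [14], running times refer to the real-RAM model.

**Lemma 2.1.** *For every $Y\subseteq N$, a partition with slack $O(\sqrt d)$ can be found in polynomial time. In particular, $h=O(\sqrt d)$.*

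In the worst case, slack $\Omega(\sqrt d)$ is needed even for one session [18].

## 3 Table Allocation as a Rotation of Pods

A *layering* divides $N$ into *layers* and fixes a partition of each layer into $k$ *pods*. We require that all layers but at most one have size divisible by $k$. Then any table made of one pod from each layer has size $\lfloor s\rfloor$ or $\lceil s\rceil$.

Let $r_k-1$ be the largest number of mutually orthogonal Latin squares of order $k$. Then $r_k\ge2$ for all $k$, $r_k=k$ for prime powers, and $r_k\ge k^{1/14.8}$ for large $k$ [6].

For $r\le r_k$, these squares give an array with $k^2$ rows, $r+1$ columns, and entries in $[k]$, in which any two columns show each ordered pair once. Read each row as a table: the first entry names its session, and the others name its pod from each of $r$ layers. This defines $k$ sessions in which any two pods from different layers meet exactly once. Repeating these sessions periodically gives a plan, which we call the *rotation*.

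For prime powers, one can index layers by elements $a\in\mathbb F_k$ and seat pod $\tau+at$ of layer $a$ at table $\tau$ in session $t$. For other $k$, our running times treat the array, which depends only on $k$ and $r$, as given.

**Lemma 3.1.** *Consider a layering whose pods have size at most $w$.*

*(a) If there are at most $r_k$ layers, the rotation has loss at most $(w+1)/s$.*

*(b) For any number of layers, there is a plan with loss at most $1/r_k+(w+2)/s$ in which each table consists of one pod from each layer.*

*Proof.* (a) Fix $i$, $f$, and $T$. Disregard the at most $kw$ agents in the layer of $i$. Also disregard fewer than $k$ further agents, so that the pods within each other layer have equal size.

In each other layer, $i$ meets every pod $\lfloor T/k\rfloor$ or $\lceil T/k\rceil$ times, and these numbers average to $T/k$. Since $f$ is linear between consecutive integers, the remaining agents contribute $f(T/k)$ on average. Hence $u_i^f(T)\ge(n-kw-k)f(T/k)$.

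(b) Call the size of a layer's largest pod its *width*. The widths sum to $\lceil s\rceil$. Distribute the layers among $r_k$ classes, always adding the next layer to a class of least total width. Each class ends with total width at most $\lceil s\rceil/r_k+w\le s/r_k+w+1$. Merge the layers of each class pod by pod, and apply (a). □

It remains to find small pods that make every such table representative.

## 4 Mixing Representative Tables

### 4.1 Mixing at the Hereditary Slack

Call disjoint nonempty sets of agents *twins* if they have the same size and the same count of every feature. Exchanging twins between tables changes no feature count, so twins can play the role of clones.

To find them, we use the following form of the sunflower lemma. A family of $q$-sets is *$\kappa$-spread* if each nonempty set $S$ lies in at most $\kappa^{q-|S|}$ of its members.

**Spread lemma** (Rao and Tao, as stated in [5, Theorem 3]). *There is a constant $C_0\ge1$ with the following property. Let $q\ge2$, $0<\delta\le1/2$, and $\kappa\ge C_0\delta^{-1}\ln(2q)$, and let $\mathcal G$ be a $\kappa$-spread family of at least $\kappa^q$ sets of size $q$. A random set that includes each element independently with probability $\delta$ contains a member of $\mathcal G$ with probability greater than $1/2$.*

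Set
$$p:=\lceil m\log_2(m+2)\rceil,\qquad w:=\lceil16C_0\,p\ln(2p)\rceil=O(m\log^2(m+2)).$$

**Lemma 4.1.** *Every set $Y$ of at least $kw$ agents contains $k$ twins of size at most $p$. They can be found in expected time $2^{O(p)}\operatorname{poly}(n)$.*

*Proof.* Put $\kappa:=4C_0k\ln(2p)$, so that $|Y|\ge4\kappa p$. Then $Y$ has at least $(|Y|/p)^p\ge(4\kappa)^p$ subsets of size $p$. Their vectors of feature counts take at most $(p+1)^m\le(m+2)^{2m}\le4^p$ values. So some family $\mathcal F$ of at least $\kappa^p$ such subsets shares one vector.

Among the sets $S$ with $|S|<p$ that lie in at least $\kappa^{p-|S|}$ members of $\mathcal F$, choose one that is maximal under inclusion. The empty set qualifies, so $S$ exists. Let
$$q:=p-|S|,\qquad\mathcal G:=\{P\setminus S: S\subseteq P\in\mathcal F\}.$$
Then $|\mathcal G|\ge\kappa^q$, and $\mathcal G$ is $\kappa$-spread. For sets of size less than $q$, the spread condition follows from maximality, and for larger sets it is trivial. All members of $\mathcal G$ have the same size and the same feature counts.

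Place the agents of $Y$ independently and uniformly into $4k$ bins. Each bin contains a member of $\mathcal G$ with probability greater than $1/2$. For $q\ge2$ this is the spread lemma, and for $q=1$ it follows from $\kappa\ge4k$. By Markov's inequality, with probability at least $1/3$, at most $3k$ bins fail. In that case, $k$ successful bins supply the twins.

The algorithm does not need to know $\mathcal G$. For each bin, dynamic programming lists the at most $p4^p$ combinations of size and feature counts attained by its nonempty subsets of size at most $p$. We look for a combination that occurs in $k$ bins, and we redraw the bins if there is none. □

**Algorithm 1: TWINSELECT**

1. Set $Y\leftarrow N$.
2. While $|Y|\ge kw$, find $k$ twins in $Y$, make them the pods of a new layer, and remove them from $Y$.
3. Make $Y$ the last layer, using a partition of minimum slack as its pods.
4. Return the plan of Lemma 3.1(b).

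**Theorem 4.2.** *For every instance,* TWINSELECT *returns a plan with slack at most $h$ and loss at most*
$$\frac1{r_k}+O\!\left(\frac{m\log^2(m+2)}{s}\right).$$
*It takes expected time $2^{O(m\log(m+2))}\operatorname{poly}(n)$, plus one ILP call in Step 3. Replacing that call by Lemma 2.1 gives slack $O(\sqrt d)$.*

*Proof.* Every pod has size at most $w$, so Lemma 3.1(b) bounds the loss. Each pod from Step 2 holds exactly a $1/k$ share of its layer's count of every feature. A table therefore deviates from proportionality by exactly as much as its pod from the last layer, which is at most $h$. The running time follows from at most $n$ applications of Lemma 4.1. □

The proof shows that *every* table with one pod from each layer has slack at most $h$. An organizer can thus rearrange pods during the assembly without checking the quotas again.

### 4.2 Mixing in Polynomial Time

With wider quotas, approximate twins suffice.

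**Theorem 4.3.** *For every instance and every integer $1\le r\le r_k$, one can find in expected polynomial time a plan with loss at most $1/r+3/s$ and slack*
$$O\Big(\sqrt d\cdot\min\big\{r,\sqrt{r\log(km)}\big\}\Big).$$

*Proof.* Write $\lfloor s\rfloor=s_1+\dots+s_r$, where the summands are nonnegative integers that differ by at most one. Form layers of sizes $ks_1,\dots,ks_r$, and add the remaining agents to the last layer. Partition each layer with slack at most $h_0=O(\sqrt d)$ by Lemma 2.1. The pods have size at most $s/r+2$, so Lemma 3.1(a) bounds the loss.

Before rotating, number the pods of each layer independently and uniformly at random. The deviation of a fixed table on a fixed feature is then a sum of $r$ independent variables with mean zero and absolute value at most $h_0$. It never exceeds $rh_0$ in absolute value. By Hoeffding's inequality, it exceeds $h_0\sqrt{2r\ln(4k^2m)}$ in absolute value with probability at most $1/(2k^2m)$.

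One period contains $k^2$ tables. So each attempt succeeds with probability at least $1/2$, and success can be checked directly. □

## 5 How Much Mixing Must Be Given Up?

Throughout this section, $k$ divides $n$. In a *random assembly*, each agent has each feature independently with probability $1/2$. Encode the features by $V\in\{\pm1\}^{n\times m}$, with $V_{i\varphi}=1$ when $i\in A_\varphi$.

Consider a schedule of $k$ sessions, and let $\mu n^2$ be the number of ordered pairs that never meet. Taking $f(x)=\min\{x,1\}$ shows that any plan beginning with this schedule has loss at least $\mu$.

Define the matrix $Q$ by $Q_{ij}:=M_{ij}-1$, where $M_{ii}:=k$. Let $X\in\mathbb R^{n\times k^2}$ have a column $\mathbf 1_B-\frac1k\mathbf 1$ for each table $B$ of each session. Expanding the product gives
$$Q=XX^{\top},\qquad\operatorname{tr}Q=n(k-1),\qquad\operatorname{rank}Q\le k^2.\tag{1}$$
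The entries of $Q$ are integers in $[-1,k-1]$. They sum to zero, and exactly $\mu n^2$ of them equal $-1$. Thus
$$\sum_{i,j}|Q_{ij}|=2\mu n^2,\qquad\|Q\|_F^2\le\mu n^2k.\tag{2}$$
Finally, $(X^\top V)_{B\varphi}=2\big(|B\cap A_\varphi|-|A_\varphi|/k\big)$. So slack at most $\Delta$ implies
$$\|X^\top V\|_F^2\le4\Delta^2k^2m.\tag{3}$$

These relations already give two bounds that hold for all $k$ and $m$.

**Proposition 5.1.** *Every $k$-session schedule has $\mu\ge1/(4k)$. In a random assembly, with probability at least $1-1/n$, every such schedule with slack at most $\sqrt s/4$ also has $\mu\ge\sqrt m/(20s\sqrt{\ln n})$.*

*Proof.* By (1) and (2), $n^2(k-1)^2\le k^2\|Q\|_F^2\le\mu n^2k^3$, which gives the first claim.

By Hoeffding's inequality, with probability at least $1-1/n$, any two distinct rows of $V$ have inner product at most $\sqrt{6m\ln n}$ in absolute value. Then (1)–(3) give
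$$nkm/4\ \ge\ \operatorname{tr}(V^\top QV)\ \ge\ n(k-1)m-2\mu n^2\sqrt{6m\ln n}.$$
Rearranging, with $k-1\ge k/2$, gives the second claim. □

Our main lower bound replaces $\sqrt m$ by $m$.

**Theorem 5.2.** *There is a constant $c>0$ such that the following holds whenever $k\ge3$, $k\mid n$, and $m\ge k^2$. In a random assembly, with probability at least $1-e^{-n}$, every $k$-session schedule with slack at most $\sqrt s/(320\ln k)$ satisfies*
$$\mu\ \ge\ \frac{c\,m}{s\ln^5k}.$$

*Proof sketch.* The complete proof, in Appendix B, has three steps.

First, we estimate $Q$ from about $2^j$ sampled sessions, counting only *repeated* meetings. Since most pairs meet exactly once, the squared error is $O(\mu n^2k/2^j)$. The estimate can be described with $O(n2^j\log k)$ bits, so the product of squared error and description length is the same at every scale $j$.

Second, $V$ behaves typically on all these estimates at once, up to an error controlled by that product.

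Third, we start at the scale that resolves a dominant part of the spectrum of $Q$, and we pass through the finer estimates to $Q$ itself. Unless $\mu s$ is nearly as large as $m$, this shows that $QV$ is too large to be consistent with (3). □

Together with Section 4, this determines the price of diversity in the range $m\ge k^2$ up to logarithmic factors.

**Corollary 5.3.** *There are constants $c,C>0$ with the following property. Let $k\ge3$ be a prime power dividing $n$, and let $m\ge k^2$. In a random assembly, let $\varepsilon^*(\Delta)$ be the infimum of the losses of plans with slack at most $\Delta$. With probability at least $1-e^{-n}-2/(k^2m)$, both of the following hold.*

*(a) If $C\sqrt m\le\Delta\le\sqrt s/(320\ln k)$, then*
$$c\left(\frac1k+\frac{m}{s\ln^5k}\right)\ \le\ \varepsilon^*(\Delta)\ \le\ \frac1k+\frac{Cm\ln^2m}{s}.$$

*(b) If $\Delta\ge\sqrt{s\ln(k^2m)}$, then $\varepsilon^*(\Delta)\le1/k+3/s$.*

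*Proof.* Part (a) combines Lemma 2.1, Theorem 4.2, Proposition 5.1, and Theorem 5.2.

For (b), fix a rotation before drawing the features, with $k$ layers sized as in the proof of Theorem 4.3. Each column of $X$ has squared norm at most $s$. Hence a given table deviates on a given feature by more than $\Delta$ with probability at most $2e^{-2\Delta^2/s}$. A union bound over the $k^2m$ choices finishes the proof. □

In this range, the price is paid almost in full once the quotas are somewhat tighter than chance fluctuations. Tightening them further, down to slack of order $\sqrt m$, changes it only by logarithmic factors.

Theorem 5.2 also shows that the trade-off in Theorem 4.3 is nearly optimal when $d\ge k^2$ and $k\ge3$. Given $\Delta\ge1$, take $m=d$ and $s=\lceil(320\Delta\ln k)^2\rceil$. This yields an instance in which slack $\Delta$ forces loss $\Omega(d/(\Delta^2\ln^7k))$.

## 6 Quotas That Are Merely Feasible

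Barrett et al. allow arbitrary quotas $\ell_\varphi\le|B\cap A_\varphi|\le u_\varphi$ and assume only that some partition of $N$ satisfies them. Near-perfect mixing remains possible with enough large tables, but the tables may have to be exponentially larger than in Theorem 4.2.

**Theorem 6.1.**

*(a) If some partition of $N$ satisfies the quotas, then some plan satisfies them in every session and has loss at most*
$$\frac1{r_k}+\frac{2^m(2m+3)^{m+1}+2}{s}.$$

*(b) For every $k\ge2$ and every positive $m\equiv3\pmod4$, there is an instance with $s\ge2^{m/4}$ in which a partition of slack zero exists, but every plan of slack zero has loss at least $1/2$.*

*Proof sketch.* For (a), exchanges that preserve the quotas make any two tables nearly identical in composition. All but a bounded number of agents per table can then be rotated as clones. For (b), a chain of doubling constraints lets one agent determine the composition of an exponentially large table. The complete proof is in Appendix C. □

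By (b), the hereditary slack in Theorem 4.2 cannot be replaced by the slack of the best single seating.

## 7 Discussion

With many tables, each large compared to the number of features, and with quotas that allow the hereditary slack, an organizer need not choose a saturation function or fix the number of sessions. One plan is nearly optimal for every participant, even in comparison with plans that ignore diversity.

Three questions remain open.

1. For $m<k^2$, our bounds leave a gap between $\sqrt m/s$ and $m/s$.
2. We do not know whether the guarantee of Theorem 4.2, with slack $O(\sqrt d)$, can be reached in time polynomial in $m$.
3. Our bounds are asymptotic and say little about tables of eight. Whether twins of size two or three are common enough in real assemblies to repair GROUPSELECT is an empirical question.

## References

[1] Alweiss, R.; Lovett, S.; Wu, K.; and Zhang, J. 2021. Improved Bounds for the Sunflower Lemma. *Annals of Mathematics*, 194(3).

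[2] Barman, S.; Fawzi, O.; and Fermé, P. 2021. Tight Approximation Guarantees for Concave Coverage Problems. In *STACS*.

[3] Barrett, J.; Gal, Y.; Gölz, P.; Hong, R. M.; and Procaccia, A. D. 2023. Now We're Talking: Better Deliberation Groups Through Submodular Optimization. In *AAAI*, 5490–5498.

[4] Barrett, J.; Verpoort, P. C.; and Gal, K. 2024. A New Heuristic Algorithm for Balanced Deliberation Groups. arXiv:2410.21451.

[5] Bell, T.; Chueluecha, S.; and Warnke, L. 2021. Note on Sunflowers. *Discrete Mathematics*, 344(7).

[6] Beth, T. 1983. Eine Bemerkung zur Abschätzung der Anzahl orthogonaler lateinischer Quadrate mittels Siebverfahren. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 53.

[7] de Werra, D. 1971. Balanced Schedules. *INFOR*, 9(3).

[8] Doerr, B.; and Srivastav, A. 2003. Multicolour Discrepancies. *Combinatorics, Probability and Computing*, 12(4).

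[9] Eisenbrand, F.; Hunkenschröder, C.; and Klein, K.-M. 2018. Faster Algorithms for Integer Programs with Block Structure. In *ICALP*.

[10] Erdős, P.; and Sárközy, A. 1992. Arithmetic Progressions in Subset Sums. *Discrete Mathematics*, 102(3).

[11] Fahrbach, M.; Liaee, M.; and Zadimoghaddam, M. 2026. Accelerated Relax-and-Round for Concave Coverage Problems. arXiv:2605.06900.

[12] Gabrys, R.; Dau, H. S.; Colbourn, C. J.; and Milenkovic, O. 2019. Set-Codes with Small Intersections and Small Discrepancies. arXiv:1901.05559.

[13] Grinberg, V. S.; and Sevast'yanov, S. V. 1980. Value of the Steinitz Constant. *Functional Analysis and Its Applications*, 14(2).

[14] Guo, S.; Fang, E. X.; and Lu, J. 2026. Vector Balancing in Polynomial Time. arXiv:2609.23540.

[15] Harshaw, C.; Sävje, F.; Spielman, D. A.; and Zhang, P. 2024. Balancing Covariates in Randomized Experiments with the Gram–Schmidt Walk Design. *Journal of the American Statistical Association*, 119.

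[16] Krahmer, F.; Mendelson, S.; and Rauhut, H. 2014. Suprema of Chaos Processes and the Restricted Isometry Property. *Communications on Pure and Applied Mathematics*, 67(11).

[17] Lovász, L.; Spencer, J.; and Vesztergombi, K. 1986. Discrepancy of Set-Systems and Matrices. *European Journal of Combinatorics*, 7(2).

[18] Manurangsi, P.; and Meka, R. 2026. Tight Lower Bound for Multicolor Discrepancy. In *SOSA*, 266–274.

[19] Miller, A.; Valkov, I.; and Abel, R. J. R. 2025. Combinatorial Solutions to the Social Golfer Problem and Social Golfer Problem with Adjacent Group Sizes. arXiv:2507.23376.

[20] Smirnov, G.; and Vershynin, R. 2026. Random Sets Are Close to Low-Discrepancy Sets. arXiv:2607.12263.

[21] Talagrand, M. 1996. A New Look at Independence. *Annals of Probability*, 24(1).

# Appendix

## A Seating a Set Once

*Proof of Lemma 2.1.* If each element of a set system lies in at most $t$ sets, a two-coloring with discrepancy $O(\sqrt t)$ can be found in polynomial time [14]. We apply this to the features together with the set $N$, so that $t=d+1$.

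Let $Y'\subseteq N$ and $\alpha\in[0,1]$. Truncate $\alpha$ to $\lceil\log_2n\rceil$ binary digits and round digit by digit, as in [17]. This gives $Y''\subseteq Y'$ with
$$\big|\,|Y''\cap A|-\alpha|Y'\cap A|\,\big|\le D=O(\sqrt d)$$
for each of these sets $A$.

Following [8], split $Y$ recursively. A set destined for $k'\ge2$ parts is divided in proportion $\lfloor k'/2\rfloor:\lceil k'/2\rceil$. The error made in creating a set destined for $k''$ parts contributes at most $D/k''$ to each of those parts. Along any branch, the total is at most $D(1+\frac12+\frac13+\frac15+\frac19+\cdots)<3D$.

Finally, equalize the sizes by moving agents from oversized to undersized parts. Each part gives or receives at most $3D+1$ agents, so the resulting slack is at most $6D+1$. □

## B Proof of the Lower Bound

Write $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for the singular values of $A$. Let $\|A\|_*$ be their sum, and let $\|A\|_{(R)}$ be the sum of the largest $R$. Both are norms. We use three standard facts.

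- $\|AB\|_{(R)}\le\|AB\|_*\le\|A\|_F\|B\|_F$.
- (Mirsky's inequality) $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2$.
- (Talagrand's inequality [21]) Let $V$ have independent uniform $\pm1$ entries, and let $g$ be convex and $\lambda$-Lipschitz in the Frobenius norm. Then $\Pr[\,|g(V)-\mathbb Eg(V)|>\lambda t\,]\le C_1e^{-t^2/C_1}$ for an absolute constant $C_1$.

Set $L:=\lceil\log_2k\rceil$, and set $H_j:=4n2^j\ln k$ for $0\le j\le L$.

### Step 1: Compressing a Schedule

**Lemma B.1.** *There are families $\mathcal K_0,\dots,\mathcal K_L$ of symmetric $n\times n$ matrices, depending only on $n$ and $k$, with $|\mathcal K_j|\le e^{H_j}$ and the following property. For every $k$-session schedule, there are $K_j\in\mathcal K_j$ such that $K_L=Q$ and*
$$\|Q-K_j\|_F^2\le a_j:=33\mu n^2k/2^j\qquad(0\le j\le L).$$

*Proof.* There are at most $k^n$ partitions of $N$. Let $\mathcal K_L$ consist of the matrices $Q$ of all $k$-session schedules. Then $|\mathcal K_L|\le k^{nk}\le e^{H_L}$.

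For $j<L$, put $\rho:=2^j/k<1$. Given a list of partitions, let $Z_{ii'}$ count those in which $i$ and $i'$ share a table, including the case $i=i'$. Define
$$K_{ii'}:=\max\{Z_{ii'}-1,0\}/\rho.$$
Let $\mathcal K_j$ consist of the matrices arising from lists of length at most $3\cdot2^j$. There are at most $2k^{3n2^j}\le e^{H_j}$ of them.

Now fix a schedule, and form a list by keeping each session independently with probability $\rho$. Consider one entry and drop its indices, so that $Z\sim\mathrm{Bin}(M,\rho)$. If $M=0$, the squared error $(K-Q)^2$ is $1$. If $M=1$, it is $0$. If $M\ge2$, write
$$K-Q=(Z/\rho-M)+\big(1-\mathbb 1\{Z\ge1\}/\rho\big).$$
The first summand has second moment at most $M/\rho$. Since $\Pr[Z\ge1]\le M\rho$, the second has second moment at most $1+M/\rho$. Therefore $\mathbb E(K-Q)^2\le4M/\rho+2\le5M/\rho$.

The positive entries of $Q$ sum to $\mu n^2$, so the entries of $M$ that are at least $2$ sum to at most $2\mu n^2$. Hence
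$$\mathbb E\|Q-K\|_F^2\le\mu n^2+10\mu n^2/\rho\le a_j/3.$$
The expected length of the list is $2^j$. By Markov's inequality, with probability at least $1/3$, the length is at most $3\cdot2^j$ and the squared error is at most $a_j$. Any such outcome supplies $K_j$. □

### Step 2: Random Features Are Typical for Every Compression

For $K\in\mathcal K_j$ and $1\le R\le\min\{n,k^2\}$, fix a matrix $U_{K,R}\in\mathbb R^{n\times R}$. Its columns are orthonormal eigenvectors of $K$ for the $R$ eigenvalues of largest absolute value.

**Lemma B.2.** *Let $k\ge3$ and $m\ge k^2$. There is an absolute constant $C$ such that, with probability at least $1-e^{-n}$, the following hold for all $j$, all $R\le\min\{n,k^2\}$, all $K\in\mathcal K_j$, and, when $j\ge1$, all $K'\in\mathcal K_{j-1}$:*
$$\|U_{K,R}^\top V\|_*\ \ge\ R\sqrt m/2-C\sqrt{RH_j},\tag{4}$$
$$\|(K-K')V\|_{(R)}\ \le\ \|K-K'\|_F\big(\sqrt{Rm}+C\sqrt{H_j}\big).\tag{5}$$

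*Proof.* We first bound the expectations. Put $U:=U_{K,R}$ and $P:=UU^\top$. Let $\sigma_i$ be the singular values of $U^\top V$, and let $v_1,\dots,v_m$ be the columns of $V$. Then $\mathbb E\sum_i\sigma_i^2=Rm$. Since $R\le m$, we also have
$$\mathbb E\sum_i\sigma_i^4=\sum_{\varphi,\psi}\mathbb E(v_\varphi^\top Pv_\psi)^2\le m(m-1)R+m(R^2+2R)\le3m^2R.$$
Hölder's inequality gives $\mathbb E\sum\sigma_i^2\le(\mathbb E\sum\sigma_i)^{2/3}(\mathbb E\sum\sigma_i^4)^{1/3}$. It follows that
$$\mathbb E\|U^\top V\|_*\ge R\sqrt{m/3}\ge R\sqrt m/2.$$
For $D:=K-K'$, we have $\mathbb E\|DV\|_{(R)}\le\sqrt R\;\mathbb E\|DV\|_F\le\sqrt{Rm}\,\|D\|_F$.

The left sides of (4) and (5) are convex in $V$, with Lipschitz constants at most $\sqrt R$ and $\|D\|_F$. For large enough $C$, Talagrand's inequality shows that each inequality at level $j$ fails with probability at most $e^{-4H_j}$. There are at most $2k^2e^{2H_j}\le e^{3H_j}$ inequalities at that level. The total failure probability is at most $\sum_je^{-H_j}\le e^{-n}$. □

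### Step 3: Passing Through the Scales

*Proof of Theorem 5.2.* Fix $V$ satisfying Lemma B.2. Fix any $k$-session schedule with slack $\Delta\le\sqrt s/(320\ln k)$, and take $K_j$ and $a_j$ from Lemma B.1. We have $a_j>0$ by Proposition 5.1. The product
$$\gamma^2:=a_jH_j=132\,(nk)^2\mu s\ln k$$
does not depend on $j$.

*Choosing a rank.* Put $\theta:=nk/(5\ln k)$. Some $R'\le\min\{n,k^2\}$ satisfies $\sigma_{R'}(Q)\ge\theta/R'$. Otherwise, (1) would give the contradiction
$$n(k-1)=\operatorname{tr}Q<\theta(1+2\ln k)\le3nk/5.$$
Set $\Lambda:=\theta/R'$ and $R:=\lceil R'/2\rceil$.

*Choosing a scale.* Put $\eta:=112^{-2}$. Let $\ell$ be the least index such that $a_\ell\le\eta\theta^2/R'$ or $\ell=L$. We claim that
$$H_\ell\le\frac{2\gamma^2R'}{\eta\theta^2}.\tag{6}$$
If $\ell\ge1$, then minimality gives $a_\ell=a_{\ell-1}/2>\eta\theta^2/(2R')$. If $\ell=0$, then (2) gives $a_0\ge\|Q\|_F^2\ge R'\Lambda^2=\theta^2/R'$. In both cases, (6) follows from $H_\ell=\gamma^2/a_\ell$.

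*The estimate at scale $\ell$.* By the choice of $\ell$, and since $K_L=Q$, we have $\|Q-K_\ell\|_F^2\le\eta R'\Lambda^2$. This implies $\sigma_R(K_\ell)\ge\Lambda/2$. Otherwise, each of the at least $R'/2$ indices $R,\dots,R'$ would contribute more than $\Lambda^2/4$ to Mirsky's inequality, which is impossible because $\eta<1/8$.

Let $U:=U_{K_\ell,R}$. Then $U^\top K_\ell=\Sigma U^\top$ for a diagonal matrix $\Sigma$ whose diagonal entries have absolute value at least $\Lambda/2$. Using (4), (6), and $R'/2\le R\le R'$, we obtain
$$\|K_\ell V\|_{(R)}\ \ge\ \|U^\top K_\ell V\|_*\ \ge\ \frac\Lambda2\|U^\top V\|_*\ \ge\ \frac{\theta\sqrt m}{8}-\frac{C\gamma}{\sqrt{2\eta}}.\tag{7}$$

*The finer scales.* Suppose that $\ell<L$, so that $a_\ell R\le\eta\theta^2$. For $j>\ell$, we have $\|K_j-K_{j-1}\|_F\le2\sqrt{a_{j-1}}$ and $a_{j-1}H_j=2\gamma^2$. Summing (5) over $j$, with $2/(1-2^{-1/2})<7$, gives
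$$\sum_{j=\ell+1}^L\|(K_j-K_{j-1})V\|_{(R)}\ \le\ 7\sqrt{a_\ell Rm}+3CL\gamma\ \le\ \frac{\theta\sqrt m}{16}+3CL\gamma.\tag{8}$$
If $\ell=L$, the sum is empty, and the final bound holds trivially.

*Conclusion.* By (7), (8), and the triangle inequality, there is an absolute constant $C'$ such that
$$\|QV\|_{(R)}\ \ge\ \frac{nk\sqrt m}{80\ln k}-C'\gamma\ln k.$$
On the other hand, (1) and (3) give
$$\|QV\|_{(R)}\ \le\ \|X\|_F\|X^\top V\|_F\ \le\ \sqrt{nk}\cdot2\Delta k\sqrt m\ =\ \frac{2\Delta\,nk\sqrt m}{\sqrt s}\ \le\ \frac{nk\sqrt m}{160\ln k}.$$
Hence $\gamma\ge nk\sqrt m/(160C'\ln^2k)$. Substituting $\gamma^2=132(nk)^2\mu s\ln k$ yields $\mu\ge cm/(s\ln^5k)$ for an absolute constant $c>0$. □

## C Proofs for Merely Feasible Quotas

*Proof of Theorem 6.1(a).* The Steinitz lemma [13] states that vectors of norm at most one in a $D$-dimensional normed space, with sum zero, can be ordered so that every partial sum has norm at most $D$.

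Put $G:=(2m+3)^{m+1}$, and apply the lemma with the maximum norm to a zero-sum multiset of vectors in $\{-1,0,1\}^{m+1}$. If the multiset has more than $G$ members, then two of its proper prefixes have the same sum, so it has a proper nonempty zero-sum submultiset. By induction, every such multiset splits into zero-sum pieces with at most $G$ members each.

The *type* of an agent is her feature vector $a\in\{0,1\}^m$. Let $x_\tau(a)$ count the agents of type $a$ at table $\tau$. Among the partitions that satisfy the quotas, choose one that minimizes $\sum_\tau\|x_\tau\|_2^2$. We claim that $z:=x_\tau-x_{\tau'}$ satisfies $\|z\|_\infty\le G$ for any two tables $\tau,\tau'$.

Suppose instead that $|z(a_0)|>G$. Let $y:=\sum_az(a)\,(a,1)\in\mathbb Z^{m+1}$, which records the differences between the two tables in feature counts and in size. Form a zero-sum multiset from

- $|z(a)|$ copies of $\operatorname{sign}(z(a))\,(a,1)$ for each type $a$, and
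- $|y_b|$ copies of $-\operatorname{sign}(y_b)\,e_b$ for each coordinate $b$.

Split it into pieces as above, and choose a piece containing a copy associated with $a_0$. This piece cannot contain all such copies.

Let $z'$ record the signed number of copies of each type in the piece, and put $y':=\sum_az'(a)\,(a,1)$. Each coordinate of $z'$ lies between zero and the corresponding coordinate of $z$. Since the piece sums to zero, the same holds for $y'$ and $y$.

Replace $x_\tau$ and $x_{\tau'}$ by $x_\tau-z'$ and $x_{\tau'}+z'$. Every new type count, feature count, and table size lies between the two old values, so the result is a partition that satisfies the quotas. The potential falls by $2\langle z',z-z'\rangle$. Every term of this inner product is nonnegative, and the term for $a_0$ is positive. This contradiction proves the claim.

For each type $a$, form $\min_\tau x_\tau(a)$ layers of singleton pods, each taking one agent of type $a$ from every table. What remains of the $k$ tables forms the pods of a last layer, and these pods have size at most $2^mG$. Any table with one pod from each layer has the same type counts as one of the original tables, so it satisfies the quotas. Lemma 3.1(b) now gives the claimed loss. □

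*Proof of Theorem 6.1(b).* Write $m=4t+3$. Create $k$ groups of agents. For each $0\le i\le t$, every group has $2^i$ agents of role $i$ and $2^i$ agents of role $i'$. Thus $s=2^{t+2}-2\ge2^{m/4}$. Color $\lfloor k/2\rfloor$ of the groups red and the others blue.

For a table, let $a_i,a_i'$ count its red agents of roles $i,i'$, and let $b_i,b_i'$ count its blue ones. Define $4t+3$ features whose counts are the left sides of the following equations:
$$a_i+b_i=2^i,\qquad a_i'+b_i=2^i,\qquad a_i+b_i'=2^i\qquad(0\le i\le t),$$
$$a_{i+1}+b_i+b_i'=2^{i+1}\qquad(0\le i<t).$$
Every group satisfies these equations. The groups therefore form a partition of slack zero, and a partition has slack zero exactly when all its tables satisfy the equations.

For such a table, the first line gives $a_i'=a_i$ and $b_i=b_i'=2^i-a_i$. The second line then gives $a_{i+1}=2a_i$. Since $a_0\in\{0,1\}$, the table is entirely red or entirely blue.

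In a plan of slack zero, a red agent thus meets at most $n/2-1$ others. Taking $T=k$ and $f(x)=\min\{x,1\}$ shows that the loss is at least $1/2$. □
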